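\documentclass{amsart}
\makeatletter
\tagsleft@false
\makeatother
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\hmu}{\hat{\boldsymbol{\mu}}}
\newcommand{\hG}{\hat{\Gamma}}
\newcommand{\mpr}{\boldsymbol{\mu}_\mathrm{pr}}
\newcommand{\Gpr}{\Gamma_\mathrm{pr}}
\newcommand{\mE}{\boldsymbol{\mu}_\mathrm{E}}
\newcommand{\GE}{\Gamma_\mathrm{E}}
\newcommand{\mpost}{\boldsymbol{\mu}_\mathrm{post}}
\newcommand{\Gpost}{\Gamma_\mathrm{post}}
\newcommand{\umap}{\mathbf{u}_\mathrm{MAP}}
\newcommand{\GLap}{\Gamma_\mathrm{Lap}}
\newcommand{\Laff}{L_{\alpha,\mathrm{aff}}}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

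\title[Posterior recovery for eUQ-VAEs]{A short proof of posterior recovery for enhanced uncertainty quantification variational autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bayesian inverse problem, variational autoencoder, Gaussian posterior, joint convexity}
\subjclass[2020]{68T07, 62F15, 90C25}

\begin{document}

\begin{abstract}
Variational autoencoders can be trained to estimate the posterior mean and covariance in a Bayesian inverse problem. For affine forward maps, Tonini and Dede' [arXiv:2502.13105] proved that an explicit transformation sends every stationary point of their loss function to the exact posterior, and that the loss is convex in the mean and in the covariance separately. We derive both statements from the nonnegativity of a single square. The proof computes no gradient or Hessian and does not use the operator convexity of the matrix inverse. It also gives the converse of the first statement and the joint convexity of the loss, which Tonini and Dede' left open. Finally, we deduce that there is exactly one stationary point and that it is the global minimizer.
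\end{abstract}

\maketitle

\section{Introduction}
A Bayesian inverse problem asks for the distribution of the parameters of a model given noisy observations \cite{stuart}. Sampling this distribution takes many evaluations of the forward map, and the effort must be repeated for each new observation. A neural network that returns a posterior mean and covariance moves most of this cost to a training phase. One then needs to know that the training loss selects the right answer, and the first case to examine is that of an affine forward map with Gaussian prior and noise.

In \cite{goh}, Goh, Sheriffdeen, Wittmer and Bui-Thanh introduced Uncertainty Quantification Variational AutoEncoders (UQ-VAE), whose loss comes from a bound on Jensen--Shannon divergences. In \cite{TD}, Tonini and Dede' changed the loss and obtained the enhanced version (eUQ-VAE). Their main result \cite[Theorem~3]{TD} recovers the posterior from any stationary point in the affine case and shows that the loss is separately convex. Their proof quotes the form of the posterior from \cite{stuart} and then has four parts: the gradient in the mean, the gradient in the covariance, the Hessian in the mean, and a trace inequality deduced from the operator convexity of the matrix inverse. We know of no other proof of this theorem. Different losses have been proposed since then. In \cite{TBRDQ}, which we know only from its abstract, a sample mean term is removed, and in \cite{SHD} a Wasserstein regularization is studied.

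In this note, one inequality replaces those four parts. For a symmetric positive definite (SPD) matrix $\Gamma$ and vectors $\mathbf x,\mathbf z$, expanding $(\mathbf x-\Gamma\mathbf z)^\T\Gamma^{-1}(\mathbf x-\Gamma\mathbf z)\ge0$ gives
\begin{align}
\mathbf x^\T\Gamma^{-1}\mathbf x\ \ge\ 2\,\mathbf z^\T\mathbf x-\tr(\mathbf z\mathbf z^\T\Gamma),
\qquad\text{with equality if and only if }\mathbf z=\Gamma^{-1}\mathbf x. \label{eq:young}
\end{align}
This is the Fenchel--Young inequality for a quadratic form. It is a standard route to the joint convexity of $\mathbf x^\T\Gamma^{-1}\mathbf x$, which is classical; see \cite[Example~3.4]{BV} and, for matrix versions, \cite{kiefer,LR}. The square behind it also appears in the score-based divergence of Cai et al.\ \cite{BaM}. Our observation is that the two transformation formulas of \cite{TD} express the first and second moments of one random vector. When this vector is taken as $\mathbf z$, the inequality identifies the stationary points and proves convexity at the same time. None of the cited results is used in the proofs.

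Section~\ref{sec:bip} fixes the setting, proves the theorem and draws two corollaries. Section~\ref{sec:concl} compares the two proofs and states the limits of the result.

\section{Bayesian inverse problems}\label{sec:bip}
We keep the setting and notation of \cite{TD}. The parameters $U\sim\mathcal N(\mpr,\Gpr)$ in $\R^D$ and the noise $E\sim\mathcal N(\mE,\GE)$ in $\R^O$ are independent and have SPD covariance matrices. The observations are
\begin{align}
Y=FU+\mathbf f+E, \label{eq:model}
\end{align}
where $F\in\R^{O\times D}$ and $\mathbf f\in\R^O$ are arbitrary. We write $\norm{\mathbf x}_M^2=\mathbf x^\T M\mathbf x$, and $\E$ always denotes expectation under the prior law of $U$. For fixed data $\mathbf y\in\R^O$, Bayes' formula reads
\begin{align}
p_\mathrm{U|Y}(\mathbf u|\mathbf y)\propto\exp\Bigl(-\tfrac12\bigl(\norm{\mathbf y-\mE-F\mathbf u-\mathbf f}^2_{\GE^{-1}}+\norm{\mathbf u-\mpr}^2_{\Gpr^{-1}}\bigr)\Bigr). \label{eq:bayes}
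\end{align}

The encoder of an eUQ-VAE returns a proxy distribution $\mathcal N(\bmu,\Gamma)$. For $\alpha\in(0,1)$, the loss of this proxy is
\begin{align}
\begin{split}
\Laff(\bmu,\Gamma)={}&(1-\alpha)\Bigl(\norm{\bmu-\mpr}^2_{\Gamma^{-1}}+\tr(\Gamma^{-1}\Gpr)\Bigr)\\
&+\alpha\Bigl(\norm{\mathbf y-\mE-F\bmu-\mathbf f}^2_{\GE^{-1}}+\tr(\GE^{-1}F\Gamma F^\T)\Bigr)\\
&+\alpha\Bigl(\norm{\bmu-\mpr}^2_{\Gpr^{-1}}+\tr(\Gpr^{-1}\Gamma)\Bigr).
\end{split}\label{eq:loss}
\end{align}
It is a smooth function on $\mathcal P=\{(\bmu,\Gamma):\bmu\in\R^D,\ \Gamma\text{ SPD}\}$, an open convex set in the space of pairs formed by a vector and a symmetric matrix.

\emph{Remark.} In \cite{TD} the covariance is written as $\Gamma=CC^\T$, where $C$ is lower triangular with positive diagonal. The map $C\mapsto CC^\T$ is a diffeomorphism onto the SPD matrices, because its inverse, the Cholesky algorithm, uses only arithmetic operations and square roots of positive numbers. Stationarity in $(\bmu,C)$ is therefore the same as stationarity in $(\bmu,\Gamma)$.

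\subsection{Stationary points of the loss function}
The following statement contains all of \cite[Theorem~3]{TD}. The ``if'' direction and the joint convexity are additions.

\begin{thm}\label{thm:main}
The posterior distribution in the model \eqref{eq:model} is $\mathcal N(\umap,\GLap)$, where
\begin{align*}
\GLap=\bigl(F^\T\GE^{-1}F+\Gpr^{-1}\bigr)^{-1},\qquad
\umap=\GLap\bigl(F^\T\GE^{-1}(\mathbf y-\mathbf f-\mE)+\Gpr^{-1}\mpr\bigr).
\end{align*}
Let $\alpha\in(0,1)$ and $\theta=(1-\alpha)/\alpha$. To any $(\hmu,\hG)\in\mathcal P$ associate the SPD matrix
\begin{align*}
A=\theta\bigl((\hmu-\mpr)(\hmu-\mpr)^\T+\Gpr\bigr)
\end{align*}
and the pair
\begin{align}
\mpost=\theta\,\GLap\hG^{-1}(\hmu-\mpr)+\hmu,\qquad \Gpost=\hG A^{-1}\hG. \label{eq:post}
\end{align}
Then $(\hmu,\hG)$ is a stationary point of $\Laff$ if and only if $(\mpost,\Gpost)=(\umap,\GLap)$. Furthermore, $\Laff$ is jointly convex on $\mathcal P$, and hence convex in $\bmu$ and in $\Gamma$ separately.
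\end{thm}

\begin{proof}
Put $H=\GLap^{-1}$. Up to a constant, the two squared norms in \eqref{eq:bayes} add up to $\mathbf u^\T H\mathbf u-2\mathbf u^\T H\umap$, so their sum is $\norm{\mathbf u-\umap}_H^2+c$ for a constant $c$. This identifies the posterior. The same sum occurs in \eqref{eq:loss} with $\mathbf u=\bmu$, and therefore
\begin{align}
\frac1\alpha\Laff(\bmu,\Gamma)=\theta\,\E\norm{\bmu-U}^2_{\Gamma^{-1}}+\norm{\bmu-\umap}_H^2+\tr(H\Gamma)+c. \label{eq:reduced}
\end{align}

Fix $(\hmu,\hG)\in\mathcal P$ and let $Z=\hG^{-1}(\hmu-U)$. The definitions \eqref{eq:post} say exactly that
\begin{align}
\theta\,\E[Z]=H(\mpost-\hmu),\qquad \theta\,\E[ZZ^\T]=\hG^{-1}A\hG^{-1}=\Gpost^{-1}. \label{eq:moments}
\end{align}
Apply \eqref{eq:young} with $\mathbf x=\bmu-U$ and $\mathbf z=Z$, and take expectations:
\begin{align*}
\theta\,\E\norm{\bmu-U}^2_{\Gamma^{-1}}\ \ge\ 2(\mpost-\hmu)^\T H\bmu-\tr(\Gpost^{-1}\Gamma)-2\theta\,\E[Z^\T U].
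\end{align*}
Inserting this in \eqref{eq:reduced} and completing the square in $\bmu$, we find a constant $\hat c$, independent of $(\bmu,\Gamma)$, such that
\begin{align}
\frac1\alpha\Laff(\bmu,\Gamma)\ \ge\ Q(\bmu,\Gamma)\coloneqq\norm{\bmu-\hmu+\mpost-\umap}_H^2+\tr\bigl((\GLap^{-1}-\Gpost^{-1})\Gamma\bigr)+\hat c. \label{eq:key}
\end{align}
Equality holds at $(\hmu,\hG)$, since there $\mathbf z=\Gamma^{-1}\mathbf x$.

The smooth function $\Laff/\alpha-Q$ thus has a minimum at $(\hmu,\hG)$, so $\Laff$ is stationary there if and only if $Q$ is. The square in $Q$ is stationary at $\bmu=\hmu$ if and only if $\mpost=\umap$. The trace in $Q$ is linear in $\Gamma$ with a symmetric coefficient, so it is stationary if and only if $\Gpost=\GLap$. This proves the equivalence.

Finally, by \eqref{eq:key} and its equality case, $\Laff/\alpha$ is the pointwise maximum of the convex functions $Q$ as $(\hmu,\hG)$ ranges over $\mathcal P$. Hence it is convex.
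\end{proof}

\emph{Remark.} A scalar example shows the mechanism. Take $D=O=1$, $F=\Gpr=\GE=1$, $\mathbf f=\mpr=\mE=0$, $\mathbf y=3$ and $\alpha=1/2$. Then
\begin{align*}
2\Laff(\mu,\Gamma)=9+2(\mu-1)^2+\frac{(\mu-\Gamma)^2+(\Gamma-1)^2}{\Gamma}.
\end{align*}
The first two terms form the function $Q$ for $(\hat\mu,\hG)=(1,1)$, and the fraction is the gap in \eqref{eq:key}. At this minimizer $A=2$, and \eqref{eq:post} returns the exact posterior $\mathcal N(3/2,1/2)$.

The proof of the theorem of \cite{TD} is complete at this point. That theorem does not assert that a stationary point exists or that it is unique, and both facts follow from the same formulas.

\begin{cor}\label{cor:unique}
The loss $\Laff$ has exactly one stationary point in $\mathcal P$, and this point is its unique global minimizer.
\end{cor}

\begin{proof}
By \eqref{eq:young}, equality in \eqref{eq:key} forces $\Gamma^{-1}(\bmu-U)=\hG^{-1}(\hmu-U)$ almost surely. As $U$ has a positive density, these two affine functions of $U$ coincide, so $(\bmu,\Gamma)=(\hmu,\hG)$. If $(\hmu,\hG)$ is stationary, Theorem~\ref{thm:main} gives $Q=\norm{\bmu-\hmu}_H^2+\hat c$. Then $\Laff/\alpha$ equals $\hat c$ at $(\hmu,\hG)$ and exceeds $\hat c$ elsewhere. Every stationary point is thus the unique global minimizer.

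For existence, note from \eqref{eq:reduced} that the nonnegative quantities $\tr(\Gpr\Gamma^{-1})$, $\norm{\bmu-\umap}_H^2$ and $\tr(H\Gamma)$ are bounded on any sublevel set of $\Laff$. For SPD matrices $M$ and $S$, computing the trace in an eigenbasis of $S$ gives $\tr(MS)\ge\lambda_{\min}(M)\lambda_{\max}(S)$. Hence $\bmu$, $\Gamma$ and $\Gamma^{-1}$ are bounded on the sublevel set, which therefore lies in a compact subset of $\mathcal P$. The continuous function $\Laff$ attains its minimum on the open set $\mathcal P$, and the minimizer is stationary.
\end{proof}

\subsection{Stationary points of the encoder}
We now let a network compute $(\bmu,C)$ from the fixed observation $\mathbf y$. As in \cite{TD}, its output is a vector $(\bmu,\mathbf s,\mathbf l)\in\R^D\times\R^D\times\R^{D(D-1)/2}$, the diagonal entries of $C$ are $e^{s_1},\dots,e^{s_D}$, and $\mathbf l$ lists the entries of $C$ below the diagonal. The single-layer linear case of the next statement gives \cite[Corollary~4]{TD}.

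\begin{cor}\label{cor:network}
Let $(\bmu,\mathbf s,\mathbf l)=g(\mathbf y;W)+\mathbf b$, where $g$ is any function of the data and of parameters $W$, and $\mathbf b$ is a free output bias. If the gradient of the loss with respect to $\mathbf b$ vanishes at $(\hat W,\hat{\mathbf b})$, then the corresponding output $(\hmu,\hG)$ is the global minimizer of $\Laff$, and $(\mpost,\Gpost)=(\umap,\GLap)$.
\end{cor}

\begin{proof}
With $W=\hat W$ fixed, the map $\mathbf b\mapsto(\bmu,CC^\T)$ is composed of a translation, the exponential on the diagonal entries and $C\mapsto CC^\T$. It is a diffeomorphism onto $\mathcal P$, so $(\hmu,\hG)$ is stationary for $\Laff$. Theorem~\ref{thm:main} and Corollary~\ref{cor:unique} now apply.
\end{proof}

\section{Conclusions}\label{sec:concl}
We proved the main theorem of \cite{TD} by touching the loss from below, at an arbitrary point, with a square in the mean plus a linear function of the covariance. The errors $\mpost-\umap$ and $\GLap^{-1}-\Gpost^{-1}$ appear as the coefficients of this minorant, so the stationarity conditions can be read from it. The original proof differentiates the matrix inverse and then treats convexity separately, through a Hessian, operator convexity and a matrix square root. All these steps are replaced by \eqref{eq:young}. The same argument answers the question of joint convexity raised in the conclusions of \cite{TD}.

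The scope is that of the original theorem: the forward map is affine, the prior and the noise are Gaussian, and the loss is evaluated exactly for one observation. Nonlinear forward maps, sampled losses and encoders trained on several observations at once are not covered.

\end{document}
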